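# Counterfeit measurements and the cost of certification with post-measurement states

Claude

*Autonomous unpublished manuscript*

**Abstract.** Post-measurement states reveal the sharpness of a measurement in a constant number of queries, provided the device is promised to have a single normal Kraus operator per outcome. We study what they certify without this promise. We construct an efficient device with classical memory that takes its outcomes from a prerecorded list. Distinguishing it from a projective measurement with $m$ equal-rank outcomes in an unknown Haar-random basis requires $\Omega(\sqrt{m/\log m})$ queries, even with post-measurement states, entanglement and adaptivity. A second counterfeit fools all $N$-query protocols using only Clifford operations on blocks of $O(\log N)$ qubits, as long as $N$ is well below both $\sqrt{m/\log m}$ and $(d/\log d)^{1/3}$, where $d$ is the dimension. For memoryless devices, our lower bound on certification persists and is tight up to a factor $\sqrt{\log m}$. Finally, the exponential speedup returns if the device also offers to measure a chosen parity of its outcome. At fixed accuracy, sharpness and unpredictability can then be certified with $O(1)$ queries for memoryless devices and $O(\log d)$ queries for devices with classical memory.

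## I. Introduction

A quantum measurement produces a classical outcome and leaves a quantum system behind. Detector characterization traditionally uses only the outcome, but the remaining system can be a valuable resource [1–3].

Liu, Ye, Cai and Eisert [1] showed that its value can be exponential. From outcomes alone, it takes $\Omega(\sqrt d)$ queries to tell a measurement in a random basis of $\mathbb C^d$ from a classical random number generator. With the post-measurement state, one can measure twice and compare. They proposed a randomized version of this test as a way to certify the quantumness of an untrusted device, robust against internal memory and classical communication.

Their constant-query theorem assumes that each outcome has one Kraus operator and that this operator is normal. A device that discards a system, or keeps a private record, need not have this form. The client of an untrusted provider therefore needs to know what post-measurement states certify when nothing is promised about the back-action.

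In this work, we show that for a device with a single setting, the birthday barrier survives access to post-measurement states. We construct counterfeits whose outcomes on fresh inputs are classical random numbers. No protocol that is ignorant of the basis can expose them in substantially fewer than $\sqrt m$ queries, where $m$ is the number of outcomes (Theorem 1). This defeats the certification proposal of Ref. [1] and every other protocol with the same access, although the theorems of Ref. [1] are unaffected.

We then give a nearly matching test for memoryless devices (Theorem 2). Finally, we show that one extra setting, a parity readout, makes certification both cheap and sound against classical memory (Theorem 3).

## II. Measurement learning without a promise

Let $d=2^n$ and $\tau=\mathrm{Tr}/d$, and let $\Phi=|\Phi\rangle\langle\Phi|$ be the maximally entangled state of two $n$-qubit registers.

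An *instrument* is a family of completely positive maps $\{\mathcal I_i\}_{i=1}^m$ on $n$ qubits whose sum preserves the trace. Its POVM is defined by $\mathrm{Tr}(M_i\rho)=\mathrm{Tr}\,\mathcal I_i(\rho)$. A query returns both the outcome $i$ and the output register.

An instrument is *ideal* if $\mathcal I_i(\rho)=\Pi_i\rho\Pi_i$ for projectors $\Pi_i$, possibly zero, that sum to the identity. When $m$ divides $d$, the *Haar measurement* is the ideal instrument obtained by conjugating $m$ projectors of rank $d/m$ by one unknown Haar-random unitary.

A device is *memoryless* if it applies the same instrument whenever it is given the same setting. It has *classical memory* if the instrument may depend on an unlimited classical record, including secret outcomes of earlier queries. This also covers several devices that communicate classically. Protocols may use arbitrary quantum memory and adaptivity. The *advantage* of a protocol between two devices is the difference of its acceptance probabilities.

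We use the sharpness $\mathcal S$ of Ref. [1] and a centered version, the *net sharpness*:
$$
\mathcal S=\sum_i\tau(M_i^2),\qquad \mathcal V=\mathcal S-\sum_i\tau(M_i)^2 .
$$
The second is needed for devices with memory, because an outcome fixed in advance has $\mathcal S=1$ but $\mathcal V=0$. A value $\mathcal V\approx1$ means that the POVM is sharp and that its outcome on a maximally mixed input is hard to guess. Since $\mathcal V$ is convex, this remains true on average after conditioning on any classical randomness used to choose the POVM.

If each outcome has a single Kraus operator $K_i$, two successive measurements of the maximally mixed state agree with probability $\sum_i\tau(M_iK_iK_i^\dagger)$. By Cauchy–Schwarz this is at most $\mathcal S$, so measuring twice is a sound test under that promise. We now drop the promise.

## III. Exponential lower bound with post-measurement states

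A counterfeit can use the post-measurement state as a ticket. It hands the ticket out with a made-up outcome and recognizes it when it comes back.

**Definition 1 (Ticket device).** The device holds a uniformly random ordering $\pi$ of the $m$ outcomes and an initially empty list of tickets. Each ticket has a two-outcome projective test. On a query, the device applies the tests of its current tickets $1,\dots,k$ to the input, in this order.

1. If test $j$ succeeds, the device stops, reports $\pi(j)$ and returns the register.
2. If all tests fail, it issues ticket $k+1$ as the output register and reports $\pi(k+1)$.

We only consider runs of at most $m$ queries. Both of our counterfeits discard the input when they issue a ticket.

*Counterfeit A* uses independent, uniformly random stabilizer states $|u_j\rangle$ as tickets, with tests $|u_j\rangle\langle u_j|$. Each test needs Clifford gates and one multiply controlled NOT gate.

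*Counterfeit B* has a parameter $1\le b\le n$. It splits the qubits into blocks of between $b$ and $2b$ qubits. It secretly picks $C$, a tensor product of independent uniformly random Clifford unitaries on the blocks. Its tickets are the states $C|z_j\rangle$ for independent uniform $z_j\in\{0,1\}^n$, and the tests project onto them. To perform all tests at once, it applies $C^\dagger$, measures every qubit and looks the result up in its list. It then prepares the appropriate ticket.

Both counterfeits are efficient and have only classical memory.

**Theorem 1 (Counterfeiting a random measurement).** *Let $m$ divide $d$. For every protocol making $N\le m$ queries, with access to post-measurement states, the advantage between the Haar measurement and counterfeit A is*
$$
O\!\left(\frac{N^2\log 2N}{m}\right).
$$
*The advantage between the Haar measurement and counterfeit B is*
$$
O\!\left(\frac{N^2\log 2N}{m}+\frac{N^3\log 2N}{2^{b}}\right).
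$$
*The implied constants are absolute.*

On a maximally mixed input, either counterfeit reports the next entry of $\pi$ with probability at least $1-N/d$. The provider may know this list in advance. Counterfeit B moreover uses no non-Clifford gate and never entangles different blocks.

Take $m=d$, the setting of Ref. [1]. Then polynomially many black-box queries cannot certify that the outcomes are unpredictable. Nor can they certify that the device goes beyond stabilizer operations, or that it entangles more than $O(\log n)$ qubits. The random control bit of Ref. [1] does not help, because the counterfeit learns its value by checking for a ticket.

The proof, in Appendices A and B, replaces the tickets one at a time by halves of maximally entangled pairs. A standard hybrid argument charges about $N/\sqrt m$ per ticket, which is far too much. We show that a ticket whose label is reported $\nu$ times on average costs only $O(\nu N\log N/m)$. The numbers of reports sum to $N$, and this gives the birthday scale.

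The lower bound does not depend on the device having memory.

**Corollary 1 (Query complexity bound).** *Let $m\ge16$ divide $d$. Suppose a protocol accepts the Haar measurement and rejects every memoryless $m$-outcome instrument with $\mathcal S\le1/2$, each with probability at least $2/3$. Then it makes $\Omega(\sqrt{m/\log m})$ queries. This holds even if the instrument is promised always to repeat its outcome when measuring twice.*

The hard instruments in Appendix C use only a quarter of the labels, so counting collisions exposes them with $O(\sqrt m)$ classical outcomes. Against them, post-measurement states save at most a factor $O(\sqrt{\log m})$.

## IV. Near-optimal query complexity for memoryless devices

For an ideal instrument, measuring twice is the same operation as measuring once. This suggests comparing the resulting states as well as the outcom. Fix a parameter $T$.

1. A Poisson($T$) number of times, apply the device to half of $\Phi$. Keep the outcome and both registers.
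2. An independent Poisson($T$) number of times, apply it twice in succession to half of $\Phi$. Reject if the two outcomes differ. Otherwise keep the outcome and both registers.
3. For each outcome, form as many disjoint pairs of a single run and a double run as possible. Apply the swap test to each pair, and accept if all tests pass.

The Choi state of an instrument is $J=\sum_i|i\rangle\langle i|\otimes(\mathcal I_i\otimes\mathrm{id})(\Phi)$. We call the instrument *$\varepsilon$-far from ideal* if $\|\sqrt J\sqrt{J'}\|_1\le1-\varepsilon$ for the Choi state $J'$ of every ideal instrument.

**Theorem 2 (Testing ideal measurements).** *For memoryless $m$-outcome instruments, there is a protocol with $O(\sqrt m/\varepsilon)$ queries that always accepts ideal instruments. With probability at least $2/3$, it rejects any instrument that is $\varepsilon$-far from ideal or has $\mathcal S\le1-\varepsilon$.*

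The proof is in Appendix D. Together with Corollary 1, it shows that for $m$ dividing $d$ and fixed accuracy, certifying a memoryless device costs between $\sqrt{m/\log m}$ and $\sqrt m$ queries, up to constants. The cost is governed by the number of outcomes and not by the dimension.

## V. Quantumness certification

Measurements with few outcomes are cheap to certify, and they can vouch for one with many outcomes. Let the outcomes be $x\in\{0,1\}^n$. Suppose that, besides the full readout, the device accepts a setting $a\in\{0,1\}^n$ and returns one bit together with the register.

An *honest* device performs an ideal rank-one measurement $\{\Pi_x\}$ as its full readout. In setting $a$, it performs the ideal measurement with the two projectors $\sum_{x:\,a\cdot x=s}\Pi_x$, for $s\in\{0,1\}$. A digital provider can implement this with the same basis change as the full readout, some CNOT gates and a single-qubit measurement. Nothing is assumed about how a dishonest device treats either setting.

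One round of our protocol has a parameter $k$. The client queries $k$ independent uniform settings $a_1,\dots,a_k$ on fresh maximally mixed registers and receives bits $s_1,\dots,s_k$. It then requests two full readouts.

Beforehand, the client secretly chooses an index $j\le k$ and one of the following three checks, both uniformly. A readout $x$ *agrees* if $a_j\cdot x=s_j$. Readouts receive fresh maximally mixed inputs unless stated otherwise.

1. The output of query $j$ is fed to the first readout, which must agree.
2. The output of query $j$ is fed to the second readout, which must agree.
3. The input of query $j$ is a uniformly random element of a product eigenbasis of a uniformly random Pauli operator, with eigenvalue $\lambda$. The same Pauli operator is measured on the output, giving $\lambda'$. With $I,I'\in\{0,1\}$ indicating agreement of the two readouts, the round scores $II'+I-2\lambda\lambda'+\frac14$.

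Rounds of the first two kinds score zero. After $T$ rounds, the client accepts if no required agreement has failed and the total score is at most $\varepsilon T/48$. The client needs only single-qubit preparations and measurements, and the ability to hold one register.

For each round, consider the net sharpness of the POVM that the device, given its memory, applies in the first full readout. Take its expectation conditional on the history before that round, and let $\overline{\mathcal V}$ be the average over rounds. For a memoryless device, this is simply the net sharpness of its full readout.

**Theorem 3 (Certification with parity readout).** *Let $0<\varepsilon<1$ and $d\ge8/\varepsilon$. There are choices $T=O(\varepsilon^{-2})$, and $k=1$ for memoryless devices or $k=O(n\varepsilon^{-2})$ for devices with classical memory, with the following properties.*

*(i) Every honest device is accepted with probability at least $0.99$.*

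*(ii) For every device of the respective class, the probability that the client accepts while $\overline{\mathcal V}<1-\varepsilon$ is at most $0.01$.*

The proof is in Appendix E. Without post-measurement states the new setting is useless, because a parity can be computed from the full outcome. The $\Omega(\sqrt d)$ bound of Ref. [1] therefore still applies, and Theorem 3 gives an exponential speedup with no promise on the Kraus operators.

## VI. Discussion

A post-measurement state can show that a device recognizes its own output. It can also show that the device has preserved coherence that the client put in. Measuring twice tests only the first property, which is cheap to fake. The second is what Theorem 3 relies on, and it is easy to observe when there are few outcomes.

Earlier tests based on Choi states of measurements assume one Kraus operator per outcome [2]. Ref. [3] studies the discrimination of known instruments, and Ref. [4] the self-testing of a specified ideal instrument. Here the basis is unknown and the question is the number of queries.

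Several of our ingredients come from cryptography. The tickets are private-key quantum money [5], and their check is the purity test used in quantum authentication [6]. Simulating a random state by keeping its purification is a special case of the lazy sampling of Alagic, Majenz and Russell [7]; see also Ref. [8]. The trade-off between the number of tests and the number of successes is familiar from bomb query complexity [9]. Lemma 1 is a second-order, expected-value form of that trade-off, which allows it to be summed over tickets.

Pseudomagic and pseudoentangled states also imitate Haar randomness with few resources [10, 11]. They must withstand tests on several copies, which rules out stabilizer states and block-product states [12, 13]. A measurement with many outcomes hands out only one copy of each state until the birthday scale, and this is why counterfeit B can use exactly such states.

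Three questions remain open. We do not know whether the factor $\sqrt{\log m}$ can be removed. We do not know whether a purely Clifford counterfeit can withstand many more than $d^{1/3}$ queries when $m=d$. Finally, Theorem 3 does not cover devices with quantum memory.

## Appendix A: Repeated tests with few successes

Write $h_L=\sum_{t=1}^L1/t$, with $h_0=0$. Binary strings of length less than $L$ are *nodes*, and those of length $L$ are *leaves*. Let $|y|$ be the number of ones in $y$.

**Lemma 1.** *Let $Q$ be a projector. For each node $y$, let $P_y,E_y$ be projectors with $E_y=QE_yQ$ and $\|QP_yQ-E_y\|\le\delta$. Let $\psi_\emptyset$ and $\phi_\emptyset=Q\phi_\emptyset$ be unit vectors with $\|Q\psi_\emptyset-\phi_\emptyset\|\le\delta$. Define*
$$
\psi_{y1}=P_y\psi_y,\quad\psi_{y0}=(1-P_y)\psi_y,\quad\phi_{y1}=E_y\phi_y,\quad\phi_{y0}=(1-E_y)\phi_y,
$$
*and put $\nu=1+\sum_{\rm leaves}|y|\,\|\phi_y\|^2$. Then, for any projectors $A_y$ commuting with $Q$,*
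$$
\sum_{\rm leaves}\|A_y\psi_y\|^2\ \ge\ \sum_{\rm leaves}\|A_y\phi_y\|^2-74\,\delta Lh_L\nu .
$$

*Proof.* Put $\kappa=\delta Lh_L\nu$, $w_y=(|y|+1)h_L$ and $\Delta_y=P_y-E_y$. We drop the subscript on $P,E,\Delta$, and unmarked sums run over nodes. The definition of $\nu$ gives
$$
\sum_y\|E\phi_y\|^2=\nu-1,\qquad\sum_yw_y\|\phi_y\|^2\le Lh_L\nu .
$$
For $\xi=Q\xi$, write $\Delta\xi=P(1-E)\xi-(1-P)Eξ$. These two terms are orthogonal. By hypothesis, their squared norms are at most $\delta\|(1-E)\xi\|^2$ and $\delta\|E\xi\|^2$. Hence $\|\Delta\xi\|^2\le\delta\|\xi\|^2$, and for every vector $\zeta$,
$$
|\langle\zeta,\Delta\xi\rangle|,\ \ |\langle(2P-1)\zeta,\Delta\xi\rangle|\ \le\ \sqrt\delta\,\big(\|P\zeta\|\|\xi\|+\|\zeta\|\|E\xi\|\big).\tag{A1}
$$

*Step 1: the difference vectors.* Let $\zeta_y=\psi_y-\phi_y$. Then
$$
\zeta_{y1}=P\zeta_y+\Delta\phi_y,\qquad\zeta_{y0}=(1-P)\zeta_y-\Delta\phi_y .
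$$
By (A1),
$$
\|\zeta_{y1}\|^2+\|\zeta_{y0}\|^2-\|\zeta_y\|^2\le2\delta\|\phi_y\|^2+2\sqrt\delta\big(\|P\zeta_y\|\|\phi_y\|+\|\zeta_y\|\|E\phi_y\|\big).
$$
Also $\|\zeta_{y1}\|^2\ge\frac12\|P\zeta_y\|^2-\delta\|\phi_y\|^2$.

Use the weights $c_y=2-h_{|y|}/h_L\in[1,2]$, for which $c_{y0}=c_y$ and $c_{y1}=c_y-1/w_y$. With $4\sqrt\delta\,st\le s^2/(4w_y)+16\delta w_yt^2$, we get
$$
c_{y1}\|\zeta_{y1}\|^2+c_{y0}\|\zeta_{y0}\|^2-c_y\|\zeta_y\|^2\le21\delta w_y\|\phi_y\|^2+4\sqrt\delta\|\zeta_y\|\|E\phi_y\|-\frac{\|P\zeta_y\|^2}{4w_y}.\tag{A2}
$$
Let $\beta^2$ be the largest value of $\sum\|\zeta_y\|^2$ over the strings of one length. Note that $\|\zeta_\emptyset\|^2\le2\delta$.

Sum (A2) up to any given length. The initial value and the two positive terms contribute at most $25\kappa+4\beta\sqrt\kappa$, by Cauchy–Schwarz. Thus $\beta^2\le25\kappa+4\beta\sqrt\kappa$, and we conclude
$$
\beta\le8\sqrt\kappa,\qquad\sum_y\|P\zeta_y\|^2/w_y\le256\,\kappa .\tag{A3}
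$$

*Step 2: the acceptance probability.* Put $\chi_y=A_y\phi_y$ at the leaves and $\chi_y=E\chi_{y1}+(1-E)\chi_{y0}$ at the nodes. All these vectors lie in the range of $Q$, and
$$
\|\chi_y\|^2\le\|\chi_{y1}\|^2+\|\chi_{y0}\|^2-\|E\chi_{y0}\|^2 .
$$
It follows that $\|\chi_y\|\le\|\phi_y\|$ and $\sum_y\|E\chi_{y0}\|^2\le1$. For $\xi_y=\chi_{y1}-\chi_{y0}$, we therefore have
$$
\|\xi_y\|\le\sqrt2\,\|\phi_y\|,\qquad\sum_y\|E\xi_y\|^2\le2\nu .
$$
Let $p=\sum_{\rm leaves}\|A_y\phi_y\|^2=\langle\chi_\emptyset,\phi_\emptyset\rangle$. Telescoping gives
$$
\sum_{\rm leaves}\langle\chi_y,\psi_y\rangle-p=\langle\chi_\emptyset,\zeta_\emptyset\rangle+\sum_y\langle\xi_y,\Delta\phi_y\rangle+\sum_y\langle\xi_y,\Delta\zeta_y\rangle .
$$
In absolute value, the first term on the right is at most $\delta$. The second is at most $\sqrt2\,\delta L$, because $\|Q\Delta Q\|\le\delta$. By (A1) and (A3), the third is at most
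$$
\sqrt{2\delta Lh_L\nu}\cdot16\sqrt\kappa+\sqrt{2\delta L\nu}\cdot8\sqrt\kappa\le24\sqrt2\,\kappa .
$$
The total is at most $37\kappa$. The claim follows by summing $\|A_y\psi_y\|^2\ge2\,\mathrm{Re}\langle\chi_y,\psi_y\rangle-\|\chi_y\|^2$ over the leaves. ∎

We apply the lemma to two experiments that differ only in their initial states and in tests involving a hidden register, on which $Q$ acts.

Everything else is purified. Between tests it evolves by unitaries that commute with $Q$ and may depend on $y$, and these can be absorbed into $P_y,E_y,A_y$ by conjugation. A test performed only under some classical condition is multiplied by the projector onto that condition. Unused tests are set to $P_y=E_y=0$.

The lemma holds for every event, so it bounds the total variation distance between the visible records by $74\,\delta Lh_L\nu$.

## Appendix B: General query complexity lower bound with post-measurement states

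We prove Theorem 1 by comparing all three devices with a common one.

A *Bell ticket* is issued by moving the input to a private register $S$ and preparing $\Phi$ on the output and a private register $H$. Its test is the projector $\Phi$ on the input and $H$. Let $\mathcal B$ be the ticket device that uses Bell tickets.

Fix an $N$-query protocol. "Distance" means total variation distance between the joint laws of the reported outcomes and the final answer. Let $n_j$ be the number of times that $\pi(j)$ is reported. It is a function of the reported outcomes, and $\sum_jn_j=N$.

**Proposition 1.** *The distance between the Haar measurement and $\mathcal B$ is at most $1200\,N^2h_N/m$.*

*Proof.* Put $\alpha=600N^2h_N/m$. We may assume $\alpha\le1/2$.

*Step 1: the Haar measurement is a ticket device.* Let $r=d/m$, and suppose that projectors $\Pi^{(1)},\dots,\Pi^{(j-1)}$ have been recorded. Put
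$$
R=1-\sum_{i<j}\Pi^{(i)},\qquad\ell=m-j+1,\qquad D=\mathrm{rank}\,R=\ell r .
$$
The $j$th *Haar ticket* is issued by an instrument whose secret outcome is a rank-$r$ projector $\Pi\le R$. Its Kraus operator is $\sqrt\ell\,\Pi$, relative to the invariant probability measure on such projectors. The input lies in the range of $R$, because all earlier tests have failed. Since $\mathbb E[\ell\Pi]=R$, this is a valid instrument. The test of the ticket is $\Pi^{(j)}=\Pi$.

This device simulates the Haar measurement exactly. Fix a sequence of outcomes with $K$ distinct labels. Under the Haar measure, their projectors, in order of first appearance, have the joint law given by these successive invariant measures. The Kraus operators of the two devices agree apart from the factors $\sqrt\ell$. The squares of these factors multiply to $m(m-1)\cdots(m-K+1)$, which cancels the probability that $\pi$ starts with the given labels.

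Let $\mathcal H_j$ be the device whose first $j$ tickets are Haar tickets and whose later tickets are Bell tickets. Let $\mathcal H_j'$ be the same device, except that ticket $j$ is a Bell ticket built from the maximally entangled state $\Phi_R$ on the range of $R$ and its conjugate.

The devices $\mathcal H_j$, $\mathcal H'_j$ and $\mathcal H_{j-1}$ agree until ticket $j$ is issued. In Steps 2 and 3 we condition on all classical data up to that moment, which fixes $R$. Our assumption on $\alpha$ gives $D\ge\ell\ge m/2\ge4$.

*Step 2: from $\mathcal H_j$ to $\mathcal H'_j$.* Purify the secret outcome $\Pi$. The hidden register is the $L^2$ space of functions of $\Pi$, extended by one unit vector $|\!\perp\rangle$ on which the test is zero.

Let $X=\Pi-R/\ell$, viewed as a $D\times D$ matrix, and put $\gamma^2=(D^2-1)/\mathrm{Tr}X^2$. Schur's lemma gives
$$
\gamma^2\,\mathbb E\big[\overline{X_{s't'}}X_{st}\big]=\delta_{ss'}\delta_{tt'}-\delta_{st}\delta_{s't'}/D .
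$$
Hence
$$
\iota\,|s\rangle_H|t\rangle_S=\gamma X_{st}+D^{-1/2}\delta_{st}|\!\perp\rangle
$$
is an isometry into the hidden register. We use it to represent ticket $j$ of $\mathcal H'_j$, and we take $Q=\iota\iota^\dagger$.

Let $v$ be the purified state just before the ticket is issued. Just afterwards, the two states are
$$
\psi=\sqrt\ell\,\Pi v,\qquad\phi=\gamma D^{-1/2}Xv+D^{-1}|\!\perp\rangle v .\tag{B1}
$$
Constant functions are orthogonal to the range of $\iota$, so $Q\psi=\sqrt\ell\,Xv$. This vector has norm $\sqrt{1-1/\ell}$. It is a positive multiple of the first term of $\phi$, which has norm $\sqrt{1-1/D^2}$. Therefore $\|Q\psi-\phi\|\le2/\ell$.

Next consider the compressed test $W=\iota^\dagger\Pi\iota$, acting on the input, $H$ and $S$. It is positive, has trace $(D^2-1)r$, and commutes with $U\otimes\overline U\otimes U$ for all $U\in\mathrm U(D)$. This representation consists of two copies of the defining representation and two further inequivalent irreducible representations, of dimensions $D(D-1)(D+2)/2$ and $D(D+1)(D-2)/2$.

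- On each of the two large components, $W$ is a scalar. By the trace, this scalar is at most $\frac{2(D-1)}{(D-2)\ell}\le\frac3\ell$.
- One copy of the defining representation is mapped by $\iota$ to the vectors $|\!\perp\rangle v$. There $W=0$.
- The orthogonal copy is mapped to the vectors $Xv$. There $W=1-1/\ell$, since $\Pi X=(1-1/\ell)\Pi$ and $\mathbb E X^2=\ell^{-1}(1-1/\ell)R$.

Thus $W$ is within $3/\ell$ of the projector onto the last copy. By (B1), that projector is within $1/D$ of the Bell test $\Phi_R\otimes1_S$.

Lemma 1 now applies with $\delta=4/\ell\le8/m$ and $L=N$. After averaging over the conditioning, the distance between $\mathcal H_j$ and $\mathcal H'_j$ is at most
$$
592\,\frac{Nh_N}{m}\,\mathbb E_{\mathcal H'_j}[n_j].\tag{B2}
$$

*Step 3: from $\mathcal H'_j$ to $\mathcal H_{j-1}$.* These devices differ by replacing $\Phi_R$ with $\Phi$. Put $\theta=(j-1)/m$, let $E$ be the test $\Phi_R$, and let $Q$ now be the projector $\overline R$ on $H$. As in Lemma 1, write $\phi_y$ for the branches of $\mathcal H'_j$ and $\psi_y$ for those of $\mathcal H_{j-1}$.

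Test $j$ is only applied to inputs in the range of $R$. On such inputs, $Q\Phi=(1-\theta)E$. Hence $Q\psi_y$ evolves autonomously: it is multiplied by $(1-\theta)E$ on success and by $1-(1-\theta)E$ on failure. Consequently
$$
Q\psi_y=(1-\theta)^{|y|+1/2}(\phi_y+\zeta_y),
$$
where $\zeta_\emptyset=0$, $\zeta_{y1}=E\zeta_y$ and $\zeta_{y0}=(1-E)\zeta_y+\theta E(\phi_y+\zeta_y)$. By orthogonality,
$$
\|\zeta_{y0}\|^2+\|\zeta_{y1}\|^2\le(1+2\theta^2)\|\zeta_y\|^2+2\theta^2\|E\phi_y\|^2 .
$$
Since $2\theta^2N\le1$, we obtain $\sum_{\rm leaves}\|\zeta_y\|^2\le2e\theta^2(\nu-1)$. For any visible event, it follows that
$$
\sum_{\rm leaves}\|A_y\psi_y\|^2\ge\sum_{\rm leaves}\|A_yQ\psi_y\|^2\ge\sum_{\rm leaves}\|A_y\phi_y\|^2-\theta(2\nu-1)-5\theta\sqrt{\nu-1}.
$$
The loss is at most $5\theta\nu$. The distance between $\mathcal H'_j$ and $\mathcal H_{j-1}$ is therefore at most
$$
5\,\frac Nm\,\mathbb E_{\mathcal H'_j}[n_j].\tag{B3}
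$$

*Step 4: summing over tickets.* The expectations in (B2) and (B3) refer to different devices, so we cannot use $\sum_jn_j=N$ directly.

Let $\mu_0,\dots,\mu_{2N}$ be the laws of the visible record along the chain $\mathcal H_0,\mathcal H'_1,\mathcal H_1,\dots,\mathcal H_N$. Let $\Sigma$ be the sum of the consecutive distances. Every law in the chain is dominated pointwise by the measure
$$
\mu_0+\sum_t(\mu_{t+1}-\mu_t)_+,
$$
whose total mass is $1+\Sigma$. Hence $\sum_j\mathbb E_{\mathcal H'_j}[n_j]\le N(1+\Sigma)$.

Now (B2) and (B3) give $\Sigma\le\alpha(1+\Sigma)$, so $\Sigma\le2\alpha$. Since $\mathcal H_0=\mathcal B$ and $\mathcal H_N$ simulates the Haar measurement, the proposition follows. ∎

*Proof of Theorem 1.* For a Clifford unitary $C$, define
$$
P^C=\sum_zC|z\rangle\langle z|C^\dagger\otimes\overline C|z\rangle\langle z|C^{\mathsf T}.
$$
This projects onto the span of the Bell states $(\sigma\otimes1)|\Phi\rangle$, for those Pauli operators $\sigma$ such that $C^\dagger\sigma C$ is diagonal. A uniformly random Clifford unitary on $b'$ qubits makes a given non-identity Pauli operator diagonal with probability $1/(2^{b'}+1)$. For independent blocks of at least $b$ qubits, we thus have
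$$
\|\mathbb E_CP^C-\Phi\|\le2^{-b}.\tag{B4}
$$

*Counterfeit A.* Replace its tickets by Bell tickets one at a time. Purify the choice of the ticket $u$, and define the isometry $\iota|s\rangle_H=\sqrt d\,u_s$ into functions of $u$. It maps $|\Phi\rangle$ exactly to the purified ticket. The compressed test is
$$
d\,\mathbb E\big[|u\rangle\langle u|\otimes|\overline u\rangle\langle\overline u|\big]=\mathbb E_CP^C,
$$
with $C$ uniform on $n$ qubits. So Lemma 1 applies with $\delta=1/d$ and $L=N$. Summing as in Step 4, the distance from $\mathcal B$ is at most $148N^2h_N/d$.

*Counterfeit B.* Store $z_j$ coherently as $\overline C|z_j\rangle$ in a private register. Issuing a ticket then prepares $\Phi$, whatever $C$ is, and its test is $P^C$.

Purify $C$ in the hidden register, and let $Q$ project onto the constant function. By (B4), Lemma 1 applies to the whole experiment with $\delta=2^{-b}$, $L=N^2$ and $\nu\le N$. The distance from $\mathcal B$ is at most $74N^3h_{N^2}2^{-b}$.

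Both claims now follow from Proposition 1 and the triangle inequality. ∎

## Appendix C: A memoryless counterfeit

*Proof of Corollary 1.* Draw a Haar measurement $\{\Pi_i\}$ and a uniformly random set $\Lambda$ of $m/4$ labels. Put $\Pi_\Lambda=\sum_{i\in\Lambda}\Pi_i$. Set $\mathcal I_i=0$ for $i\notin\Lambda$, and
$$
\mathcal I_i(\rho)=\Pi_i\rho\Pi_i+\mathrm{Tr}[(1-\Pi_\Lambda)\rho]\,\frac{4\Pi_i}{d}\qquad(i\in\Lambda).
$$
This instrument always repeats its outcome, and $\mathcal S=1/4+3/m\le1/2$.

It can be implemented by a wrapper around the Haar measurement. The wrapper measures the input and returns the result if the label is in $\Lambda$. Otherwise it discards the result and measures private maximally mixed registers until a label in $\Lambda$ appears, which it returns along with the register.

For $N$ queries, the wrapper makes at most $5N$ calls in expectation. Abort it after $N'=100N$ calls, which happens with probability at most $1/20$. We may assume $N'\le m$. By Proposition 1, we can then replace the Haar measurement by $\mathcal B$ at a cost of $1200N'^2h_{N'}/m$.

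Next omit every test that involves a discarded ticket or a private input. In the experiment without these tests, each would succeed with probability at most $1/d^2$, because one of its two registers is maximally mixed and independent of the other. A hybrid argument bounds the total change by $\sqrt2\,N'^2/d$. Call the sum of these two errors $\eta$.

The remaining device delivers Bell tickets, labelled by the elements of $\Lambda$ in the order $\pi$. These are uniformly random distinct labels. Apart from aborting, which has probability at most $1/20+\eta$, this device is $\mathcal B$.

One more application of Proposition 1 bounds the advantage between $\mathcal I$ and the Haar measurement by $1/10+3\eta$. This is less than $1/3$ unless $N=\Omega(\sqrt{m/\log m})$. ∎

## Appendix D: Testing ideal measurements

Write $\langle A,B\rangle=\tau(A^\dagger B)$, with norm $\|\cdot\|_2$, and $|A\rangle=(A\otimes1)|\Phi\rangle$. We use de la Salle's orthogonalization theorem [14]: for every POVM on $\mathbb C^d$, there are projectors $\Pi_i$ summing to the identity such that
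$$
\sum_i\|M_i-\Pi_i\|_2^2\le9(1-\mathcal S).
$$
Let $\rho_i=(\mathcal I_i\otimes\mathrm{id})(\Phi)$ and $\sigma_i=(\mathcal I_i\otimes\mathrm{id})(\rho_i)$, with traces $p_i\ge q_i$. Put $f_i=\mathrm{Tr}(\rho_i\sigma_i)/(p_iq_i)$, or $f_i=0$ if $q_i=0$.

**Lemma 2.** *If $\sum_iq_if_i\ge1-\eta$, then $\mathcal S\ge1-2\eta$, and some ideal instrument satisfies $\|\sqrt J\sqrt{J'}\|_1\ge1-34\eta$.*

*Proof.* Let $|K_i\rangle\langle K_i|$ be a leading term in the spectral decomposition of $\rho_i$. Then $K_i$ is a Kraus operator of $\mathcal I_i$, and $A_i=K_i^\dagger K_i\le M_i$. Since $\|K_i\|_2^2\ge p_if_i$,
$$
\sum_i\tau(M_i-A_i)\le\eta .\tag{D1}
$$
Also $\sum_i\tau(K_i^\dagger(1-M_i)K_i)\le\sum_i(p_i-q_i)\le\eta$. Combining these,
$$
1-2\eta\le\sum_i\tau(M_iK_iK_i^\dagger)\le\sum_i\|M_i\|_2\|A_i\|_2\le\mathcal S .
$$

Next, $\sigma_i-|K_i^2\rangle\langle K_i^2|$ is positive and has trace at most $2\tau(M_i-A_i)$. For $p_i>0$, this gives
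$$
q_if_i\le\frac{|\langle K_i,K_i^2\rangle|^2}{\|K_i\|_2^2}+3\tau(M_i-A_i)\le|\langle A_i,K_i\rangle|+3\tau(M_i-A_i).
$$
The last step uses $\langle K_i,K_i^2\rangle=\langle A_i,K_i\rangle$ and $|\langle K_i,K_i^2\rangle|\le\|K_i\|_2^2$.

Choose the phase of $K_i$ so that $\langle A_i,K_i\rangle\ge0$. Then $\sum_i\langle A_i,K_i\rangle\ge1-4\eta$, and so $\sum_i\|K_i-A_i\|_2^2\le8\eta$.

By (D1), $\sum_i\|A_i-M_i\|_2^2\le\eta$. Orthogonalization gives $\sum_i\|M_i-\Pi_i\|_2^2\le18\eta$. The triangle inequality now yields $\sum_i\|K_i-\Pi_i\|_2^2\le66\eta$. Hence
$$
\|\sqrt J\sqrt{J'}\|_1\ge\sum_i|\langle\Pi_i,K_i\rangle|\ge1-34\eta .\qquad∎
$$

*Proof of Theorem 2.* An ideal instrument always passes, because $\rho_i=\sigma_i$ has rank at most one.

Suppose the instrument is $\varepsilon$-far from ideal or has $\mathcal S\le1-\varepsilon$. Take $\eta=\varepsilon/35$ and $T=100\sqrt m/\eta$. By Lemma 2, $\sum_iq_if_i<1-\eta$.

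If $\sum_iq_i\le1-\eta/2$, step 2 passes with probability at most $e^{-T\eta/2}\le e^{-50}$.

Otherwise put $g_i=1-f_i$ and $t_i=Tq_i$, so that $G=\sum_ig_it_i\ge50\sqrt m$. The numbers of single runs and of consistent double runs with label $i$ are independent Poisson variables with means at least $t_i$. Split each into $\lceil t_i\rceil$ independent parts of equal mean. Two corresponding parts are both nonzero with probability at least $(t_i/(2\lceil t_i\rceil))^2$, and each swap test rejects with probability $g_i/2$. By Cauchy–Schwarz, the acceptance probability is at most
$$
\exp\Big(-\frac18\sum_i\frac{g_it_i^2}{1+t_i}\Big)\le\exp\Big(-\frac{G^2}{8(m+G)}\Big)\le e^{-6}.
$$
The expected number of queries is $3T$. Accepting outright whenever more than $30T$ would be needed adds at most $1/10$ to the error. ∎

## Appendix E: Certification with parity readout

*Proof of Theorem 3.* Consider one round, conditional on the past. Regard each parity input as half of $\Phi$. The preparation in check 3 is then equivalent to a measurement of the other half.

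The record of the device after the parity queries is independent of $j$ and of the check. Because this record is classical, conditioning on it leaves the $k$ pairs in a product state. Fix the record and $j$. Let $\rho$ be the state of pair $j$, and put $F=\langle\Phi|\rho|\Phi\rangle$. The average of $\sigma\otimes\sigma^{\mathsf T}$ over Pauli operators is $\Phi$. Hence $\mathbb E[\lambda\lambda']=F$, as in direct fidelity estimation [15].

Let $\{M_x\}$ be the POVM of the first readout, and let $B$ be its effect for agreement. Put $t=\tau(B)$ and $e=\mathrm{Tr}[(1-B)\rho]$. Splitting $|\Phi\rangle=B|\Phi\rangle+(1-B)|\Phi\rangle$ gives $\sqrt F\le\sqrt{\tau(B^2)}+\sqrt e$. Therefore
$$
t\ge\tau(B^2)\ge F-2\sqrt e .\tag{E1}
$$
When the first readout acts on a fresh register, it leaves $\rho$ unchanged. So (E1) also holds for the second readout, given the updated record, with its own quantities $t'$ and $e'$. In check 3 it follows that
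$$
\mathbb E[II']\ge tF-2\,\mathbb E\sqrt{e'}\ge t^2-(t-F)-2\sqrt e-2\,\mathbb E\sqrt{e'} .
$$
The second inequality uses $(1-t)(t-F)\ge-2\sqrt e$. Applying (E1) once more, the expected score in check 3 is at least
$$
(t-\tfrac12)^2+t-\tau(B^2)-4\sqrt e-2\,\mathbb E\sqrt{e'} .
$$
Let $O_a=\sum_x(-1)^{a\cdot x}M_x$ and $V_a=\tau(O_a^2)-\tau(O_a)^2$. Since $O_{a_j}=\pm(2B-1)$, we have $(t-\frac12)^2+t-\tau(B^2)=(1-V_{a_j})/4$.

Let $v$ be the overall expected score in check 3, and let $u$ be the sum of the failure probabilities of checks 1 and 2. Averaging and applying Jensen's inequality gives
$$
\mathbb E\,V_{a_j}\ge1-4v-24\sqrt u .\tag{E2}
$$

On the other hand,
$$
V_a=\sum_{x,x'}(-1)^{a\cdot(x+x')}\big[\tau(M_xM_{x'})-\tau(M_x)\tau(M_{x'})\big].
$$
For a memoryless device, the POVM does not depend on $a_j$, so $\mathbb EV_{a_j}=\mathcal V$. In general, the bracket is a difference of two probability distributions on pairs $(x,x')$, and so
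$$
\frac1k\sum_jV_{a_j}\le\mathcal V+2\max_{z\ne0}\Big|\frac1k\sum_j(-1)^{a_j\cdot z}\Big| .
$$
The maximum has expectation at most $\sqrt{2\ln(2d)/k}$. For a suitable $k=O(n\varepsilon^{-2})$, this is at most $\varepsilon/8$.

In both cases, averaging (E2) over the rounds gives
$$
\overline{\mathcal V}\ge1-\varepsilon/4-4\overline v-24\sqrt{\overline u}.
$$
Thus $\overline{\mathcal V}<1-\varepsilon$ forces $\overline u>(\varepsilon/96)^2$ or $\overline v>\varepsilon/8$. We bound the probability of acceptance together with each of these events.

- Each round fails a required agreement with conditional probability $u/3$. The indicator of no failure so far, multiplied by $\exp(\sum u/3)$, is therefore a supermartingale. Acceptance with $\overline u>(\varepsilon/96)^2$ has probability $e^{-\Omega(T\varepsilon^2)}$.
- Each score lies in an interval of length $6$ and has conditional mean $v/3$. Acceptance with $\overline v>\varepsilon/8$ requires a martingale deviation of $\varepsilon T/48$. By the Azuma–Hoeffding inequality, this also has probability $e^{-\Omega(T\varepsilon^2)}$.

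An honest device never fails a required agreement. It has $t=t'=F=1/2$ when $a_j\ne0$, and $t=t'=F=1$ otherwise. Its mean score per round is therefore $1/(12d)\le\varepsilon/96$, and Hoeffding's inequality bounds its rejection probability by $e^{-\Omega(T\varepsilon^2)}$.

A sufficiently large $T=O(\varepsilon^{-2})$ gives both claims. ∎

## References

1. Z. Liu, Q. Ye, Z. Cai and J. Eisert, *Exponential speedup in measurement property learning with post-measurement states*, arXiv:2602.22126 (2026).
2. G. Wang, *Property testing of quantum measurements*, arXiv:1205.0828 (2012).
3. C. Eid and M. T. Quintino, *Post-measurement states are (very) useful for measurement discrimination*, arXiv:2602.12258 (2026).
4. D. Saha, Z.-P. Xu and A. Cabello, *Self-testing ideal quantum measurements*, arXiv:2610.03168 (2026).
5. S. Wiesner, *Conjugate coding*, SIGACT News **15**, 78 (1983).
6. H. Barnum, C. Crépeau, D. Gottesman, A. Smith and A. Tapp, *Authentication of quantum messages*, FOCS (2002).
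7. G. Alagic, C. Majenz and A. Russell, *Efficient simulation of random states and random unitaries*, EUROCRYPT (2020).
8. F. Ma and H.-Y. Huang, *How to construct random unitaries*, arXiv:2410.10116 (2024).
9. C. Y.-Y. Lin and H.-H. Lin, *Upper bounds on quantum query complexity inspired by the Elitzur–Vaidman bomb tester*, Theory of Computing **12** (2016).
10. A. Gu, L. Leone, S. Ghosh, J. Eisert, S. F. Yelin and Y. Quek, *Pseudomagic quantum states*, Phys. Rev. Lett. **132**, 210602 (2024).
11. S. Aaronson et al., *Quantum pseudoentanglement*, ITCS (2024).
12. D. Gross, S. Nezami and M. Walter, *Schur–Weyl duality for the Clifford group with applications*, Commun. Math. Phys. **385**, 1325 (2021).
13. A. W. Harrow and A. Montanaro, *Testing product states, quantum Merlin–Arthur games and tensor optimization*, J. ACM **60** (2013).
14. M. de la Salle, *Orthogonalization of positive operator valued measures*, C. R. Math. **360**, 549 (2022).
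15. S. T. Flammia and Y.-K. Liu, *Direct fidelity estimation from few Pauli measurements*, Phys. Rev. Lett. **106**, 230501 (2011).
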